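\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\def\R{\mathbb R}
\def\Hs{\mathcal H}
\def\smax{\sigma_{\max}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bfseries The Exact Dimension-Free Rate of Variable Metric and Regularized Methods for Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
On convex problems, variable metric and regularized first-order methods are known to generate convergent iterates, with an $\mathcal O(1/k)$ objective error, when the variation of their matrices is summable.
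We determine what happens when only the eigenvalues are controlled.
Let the objective be convex, with a minimizer and an $L$-Lipschitz gradient, and let the eigenvalues lie in $[a,b]$, where $a$ exceeds $L/2$ plus the tolerance of the subproblems.
For a given initial distance to a minimizer, we prove that the worst objective error over all dimensions, functions and matrices has the exact order $k^{-2\sqrt\kappa/(1+\kappa)}$, with $\kappa=b/a$.
This order is attained by diagonal matrices whose diagonal entries are $a$ and $b$.
We also find the exact order for every nested sequence of such intervals, with ratios $\kappa_k$.
In that setting, weak convergence of the iterates in Hilbert space is guaranteed if and only if $\sum_k(\kappa_k-1)^2/k<\infty$.
Finally, we show that in Hilbert space the usual summable bound on the growth of the matrices cannot be replaced by any non-summable one.

\medskip
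\noindent\textbf{Keywords.} Regularized methods. Variable metric. Worst-case rate. Full convergence.

\section{Introduction}
We are concerned with the problem
\begin{equation}\label{prob}
\min_{x\in\Hs} f(x),
\end{equation}
where $\Hs$ is $\R^n$ or, more generally, a real Hilbert space, and $f$ is a convex function that has an $L$-Lipschitz gradient and attains its minimum $f^*$.
A first-order \textit{regularized method} moves from $x_k$ to $x_k+s_k$, where $s_k$ approximately minimizes
\begin{equation}\label{mk}
m_k(s):=f(x_k)+\ip{\nabla f(x_k),s}+\frac12\ip{s,Q_ks}+\frac{\sigma_k}r\norm s^r .
\end{equation}
Here $Q_k$ is a bounded self-adjoint operator, which we call a matrix also in infinite dimension.
Exact minimization with $\sigma_k=0$ gives the \textit{variable metric gradient method}
\begin{equation}\label{vm}
x_{k+1}=x_k-Q_k^{-1}\nabla f(x_k).
\end{equation}

Our starting point is the work of Cristofari~\cite{cristofari}, who analyzed regularized methods in $\R^n$, with $r\ge3$, under the requirement
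\begin{equation}\label{summable}
Q_k\succeq aI,\qquad Q_{k+1}\preceq(1+\psi_k)Q_k,\qquad \psi_k\ge0,\qquad \sum_{k=0}^\infty\psi_k<\infty .
\end{equation}
For $a$ large enough, it is proved there that the iterates converge, even for pseudoconvex $f$, and that $f(x_k)-f^*=\mathcal O(1/k)$ for convex $f$.
This rate involves neither the dimension nor the size of the level sets, on which the earlier bound in~\cite{cgt} depends.
The price is~\eqref{summable}, which is enforced in~\cite{cristofari} by damping the quasi-Newton updates more and more.
Requirements of this kind, rooted in variable metric quasi-Fej\'er monotonicity~\cite{cv}, are standard.
A common variant confines the eigenvalues of $Q_k$ to intervals whose lengths are summable~\cite{bp,salzo}.

One would rather just keep the eigenvalues in a fixed interval $[a,b]$.
We find out exactly what this costs.
For iteration~\eqref{vm} with $a>L/2$, the worst case over all dimensions, all admissible $f$ and $\{Q_k\}$, and all $x_0$ within distance $R$ of a minimizer is
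\begin{equation}\label{law}
\sup\,\bigl(f(x_N)-f^*\bigr)\asymp\frac{LR^2}{N^{\alpha(\kappa)}},\qquad \alpha(\kappa):=\frac{2\sqrt\kappa}{1+\kappa},\qquad \kappa:=\frac ba,
\end{equation}
with implied constants depending only on $a/L$ and $b/L$.
Thus \textit{the condition number of the metric enters the exponent of the rate}.
The order $1/N$ is lost for every $\kappa>1$; it becomes $N^{-4/5}$ for $\kappa=4$ and about $N^{-1/5}$ for $\kappa=100$.
The reason is that the iterates can move away from the solution set, to a distance of order $N^{(1-\alpha(\kappa))/2}$.

More generally, for nested intervals $[a_k,b_k]$ with $a_0>L/2$ and ratios $\kappa_k$, the exact order is
\[
\exp\Biggl(-\sum_{k=0}^{N-1}\frac{\alpha(\kappa_k)}{k+1}\Biggr).
\]
It is attained by diagonal matrices.
It is the same for regularized methods with any $r>2$, provided that $a_0-L/2$ exceeds the tolerance of the subproblems (Theorems~\ref{th:upper} and~\ref{th:lower}).
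In this setting, the $\mathcal O(1/k)$ rate and the weak convergence of the iterates are guaranteed in Hilbert space exactly when $\sum_k(\kappa_k-1)^2/(k+1)<\infty$ (Theorem~\ref{th:iff}).
The intervals may therefore shrink as slowly as $(\ln k)^{-p}$ with $p>1/2$.

Let us relate these results to other work.
For strongly convex $f$, sharp linear rates for~\eqref{vm}, and for the closely related gradient method with relative errors, are given in~\cite{dkgt,uv}.
For convex $f$ and relative errors, the gradient norm is bounded in terms of the initial objective error in~\cite{vg}.
It is observed in~\cite[Section~3.9]{bcs} that the usual analysis based on distances copes poorly with such errors.
That a constant relative error can destroy the convergence of the proximal point method for convex minimization in infinite dimension was shown in~\cite{gis}.
We are not aware of an earlier determination of the exponent in~\eqref{law}.
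Our examples are sums of Huber functions, the known worst case of the gradient method~\cite{dt}.
They are assembled by a martingale that preserves an energy identity, in the spirit of the extremal martingales of Burkholder~\cite{burkholder}.

Section~\ref{sec:bounds} collects some facts on spectral bounds, and Section~\ref{sec:methods} presents the algorithm.
The upper bound is proved in Section~\ref{sec:upper} and the matching examples are built in Section~\ref{sec:lower}.
Section~\ref{sec:full} deals with the convergence of the iterates, and Section~\ref{sec:concl} contains final comments.

\section{Spectral Bounds and the Kantorovich Ratio}\label{sec:bounds}
The only information on the matrices used in our rates is of the following kind.

\begin{definition}[nested bounds]\label{def:nested}
Two sequences $\{a_k\}$ and $\{b_k\}$ are \emph{nested bounds} if $0<a_k\le a_{k+1}\le b_{k+1}\le b_k$ for all $k\ge0$. We then set
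\[
\kappa_k:=\frac{b_k}{a_k},\qquad \alpha_k:=\alpha(\kappa_k),\qquad \Gamma_N:=\exp\Biggl(\sum_{k=0}^{N-1}\frac{1-\alpha_k}{k+1}\Biggr).
\]
\end{definition}

The number $\alpha(\kappa)$ is the ratio that appears in the Kantorovich inequality.
It decreases for $\kappa\ge1$, and
\begin{equation}\label{oneminus}
1-\alpha(\kappa)=\frac{(\sqrt\kappa-1)^2}{1+\kappa}.
\end{equation}
For constant bounds, $\Gamma_N\asymp(N+1)^{1-\alpha(\kappa)}$.
It is convenient to work with the extreme stepsizes and their means:
\begin{equation}\label{means}
\ell_k:=\frac1{b_k},\quad u_k:=\frac1{a_k},\quad h_k:=\frac{\ell_k+u_k}2,\quad \lambda_k:=\sqrt{\ell_ku_k},\quad \omega_k:=h_k-\lambda_k=(1-\alpha_k)h_k .
\end{equation}

\begin{lemma}\label{lem:ball}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item If $a_kI\preceq Q\preceq b_kI$ and $p=Q^{-1}g$, then $\norm{p-\lambda_kg}^2\le2\omega_k\ip{g,p}$.
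\item If $s\ne0$ and $v\in\Hs$, there is a self-adjoint $S$ with $Ss=v$ and $\norm S=\norm v/\norm s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(Q^{-1}-\ell_kI)(Q^{-1}-u_kI)\preceq0$, we have $\norm p^2-2h_k\ip{g,p}+\lambda_k^2\norm g^2\le0$, which is (i).
For (ii), take $S=0$ if $v=0$.
Otherwise, multiply by $\norm v/\norm s$ a reflection (or the identity) that maps $s/\norm s$ to $v/\norm v$.
\end{proof}

The next lemma expresses $\Gamma_N$ through the accumulated stepsizes.

\begin{lemma}\label{lem:sums}
Consider nested bounds with $[a_0,b_0]\subseteq[\underline a,\overline b]\subset(0,\infty)$. Let $T_0\ge1$ and $T_{k+1}:=T_k+h_k$.
There is $C$, depending only on $\underline a$, $\overline b$ and $T_0$, such that
\[
\exp\Biggl(\sum_{k=0}^{N-1}\frac{\omega_k}{T_k}\Biggr)\le C\,\Gamma_N,\qquad
\prod_{k=0}^{N-1}\Bigl(1+\frac{\omega_k}{T_{k+1}}\Bigr)\ge\frac{\Gamma_N}C\qquad\forall N\ge0.
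\]
\end{lemma}

\begin{proof}
We have $T_{k+1}\ge(k+1)\ell_0$ and $(k+1)h_k-T_{k+1}=-T_0+\sum_{i=1}^ki(h_i-h_{i-1})$.
Nestedness gives $\sum_i|h_i-h_{i-1}|\le u_0$.
Using $\sum_{k\ge i}(k+1)^{-2}\le1/i$, we obtain
\[
\sum_{k=0}^\infty\Bigl|\frac{h_k}{T_{k+1}}-\frac1{k+1}\Bigr|
\le\sum_{k=0}^\infty\frac{T_0+\sum_{i=1}^ki|h_i-h_{i-1}|}{\ell_0(k+1)^2}\le\frac{2T_0+u_0}{\ell_0}.
\]
As $\omega_k=(1-\alpha_k)h_k$, the sum $\sum_{k<N}\omega_k/T_{k+1}$ differs from $\ln\Gamma_N$ by a bounded amount.
Finally, both $\omega_k/T_k$ and $\ln(1+\omega_k/T_{k+1})$ differ from $\omega_k/T_{k+1}$ by $\mathcal O((k+1)^{-2})$.
\end{proof}

\section{Regularized Methods}\label{sec:methods}
We study Algorithm~\ref{alg}, which is Algorithm~2 of~\cite{cristofari} with the range of $r$ enlarged from $[3,\infty)$ to $(2,\infty)$.
For positive definite $Q_k$, iteration~\eqref{vm} is one of its runs, whatever $r$, $\tau$ and $\smax$ are.

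\begin{algorithm}[ht]
\caption{First-order regularized method}\label{alg}
\begin{algorithmic}[1]
\State input: $r>2$, $\tau\ge0$, $\smax\ge0$ and $x_0\in\Hs$
\For{$k=0,1,\ldots$}
\State select $\sigma_k\in[0,\smax]$ and a self-adjoint $Q_k$, and form the model~\eqref{mk}
\State find $s_k$ with $\norm{\nabla m_k(s_k)}\le\tau\norm{s_k}\min\{\norm{s_k},1\}$
\State $x_{k+1}=x_k+s_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
The function $f$ is convex, has a minimizer $x^*$, and $\nabla f$ is Lipschitz continuous with constant $L>0$.
\end{assumption}

\begin{condition}\label{cond}
For some nested bounds with $a_0>L/2+\tau$, we have $a_kI\preceq Q_k\preceq b_kI$ for all $k\ge0$.
\end{condition}

Condition~\ref{cond} imposes no relation between consecutive matrices.
We write $g_k:=\nabla f(x_k)$ and $f_k:=f(x_k)-f^*$.
Dividing $f$, $Q_k$, $\sigma_k$ and $\tau$ by $L$ leaves the iterates unchanged, so \textit{we take $L=1$ in all proofs}.
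Then Assumption~\ref{ass} gives the standard inequalities (see~\cite[Theorem~18.15]{bc})
\begin{equation}\label{smooth}
\frac12\norm{\nabla f(x)-\nabla f(y)}^2\le f(x)-f(y)-\ip{\nabla f(y),x-y}\le\frac12\norm{x-y}^2\qquad\forall x,y\in\Hs.
\end{equation}
In particular, $\norm{g_k}^2\le2f_k\le\norm{x_k-x^*}^2$.

Regularization and inexactness can both be absorbed into the matrix.

\begin{lemma}\label{lem:reduce}
Let Assumption~\ref{ass} hold and let $Q_k\succeq aI$ in Algorithm~\ref{alg}, where $\gamma:=a-\tau-L/2>0$.
Then there is a self-adjoint $\tilde Q_k\succeq(a-\tau)I$ such that
\[
\tilde Q_ks_k=-g_k,\qquad\norm{\tilde Q_k-Q_k}\le\tau\norm{s_k}+\smax\norm{s_k}^{r-2}.
\]
Moreover, $f_k-f_{k+1}\ge\gamma\norm{s_k}^2$.
\end{lemma}

\begin{proof}
We have $\nabla m_k(s_k)=g_k+Q_ks_k+\sigma_k\norm{s_k}^{r-2}s_k$.
If $s_k=0$, then $g_k=0$ and we take $\tilde Q_k=Q_k$.
Otherwise, Lemma~\ref{lem:ball}(ii) gives $S$ with $Ss_k=\nabla m_k(s_k)$ and $\norm S\le\tau\min\{\norm{s_k},1\}$, and we take $\tilde Q_k=Q_k+\sigma_k\norm{s_k}^{r-2}I-S$.
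By~\eqref{smooth}, $f_k-f_{k+1}\ge\ip{s_k,\tilde Q_ks_k}-\frac12\norm{s_k}^2\ge\gamma\norm{s_k}^2$.
\end{proof}

\section{Analysis of the Convergence Rate}\label{sec:upper}
We first treat iteration~\eqref{vm}, and then pass to Algorithm~\ref{alg} through Lemma~\ref{lem:reduce}.

\subsection{Preliminary Results}
The usual descent estimate gives away a constant fraction of the decrease $\ip{g_k,x_k-x_{k+1}}$.
Here such a loss would change the exponent.
The following inequality replaces it with terms that telescope.

\begin{lemma}\label{lem:key}
Consider iteration~\eqref{vm} under Assumption~\ref{ass} and Condition~\ref{cond}, with $L=1$, $\tau=0$ and $x^*=0$.
Let $q_k:=2/(2-\lambda_k)$ and $p_k:=x_k-x_{k+1}$. Then, for every $T>0$,
\begin{multline}\label{key}
\norm{x_{k+1}}^2-\norm{x_k}^2+2T(f_{k+1}-f_k)+Tq_k\lambda_k\bigl(\norm{g_{k+1}}^2-\norm{g_k}^2\bigr)+2q_k\omega_k\ip{g_k-g_{k+1},x_k}\\
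\le\frac{\omega_k}T\norm{x_k}^2-2\lambda_kf_k+\norm{p_k}^2 .
\end{multline}
\end{lemma}

\begin{proof}
We omit the index $k$ where possible. Since $0<\ell\le u<2$, we have $q>1$ and
\begin{equation}\label{qomega}
\frac1{q^2}-\omega=1-h+\frac{\lambda^2}4=\frac{(2-\ell)(2-u)}4>0 .
\end{equation}
Let $y:=g_k-g_{k+1}$.
The first inequality in~\eqref{smooth} gives $f_k-f_{k+1}\ge\ip{g,p}-\ip{y,p}+\frac12\norm y^2$.
Adding that inequality for the two orderings of $x_k$ and $x_{k+1}$ gives $\norm y^2-\ip{y,p}\le0$.
Combining the two with weights $1$ and $q-1$,
\[
f_k-f_{k+1}\ge\ip{g,p}-q\ip{y,p}+\Bigl(q-\frac12\Bigr)\norm y^2 .
\]
Define $z:=p-\lambda g+(\omega/T)x$ and substitute $p=z+\lambda g-(\omega/T)x$ in $\ip{y,p}$.
Since $2\ip{y,g}=\norm{g_k}^2-\norm{g_{k+1}}^2+\norm y^2$ and $q-\frac12-\frac{q\lambda}2=\frac12$, we get
\begin{equation}\label{key1}
\begin{aligned}
f_k-f_{k+1}+\frac{q\lambda}2\bigl(\norm{g_k}^2-\norm{g_{k+1}}^2\bigr)-\frac{q\omega}T\ip{y,x}
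&\ge\ip{g,p}+\frac12\norm y^2-q\ip{y,z}\\
&\ge\ip{g,p}-\frac{q^2}2\norm z^2 .
\end{aligned}
\end{equation}
Expanding $\norm z^2$ and using Lemma~\ref{lem:ball}(i),
\[
\norm z^2\le\omega B,\qquad B:=2\ip{g,p}+\frac2T\ip{x,p-\lambda g}+\frac\omega{T^2}\norm x^2 .
\]
If $\omega>0$, this shows that $B\ge0$. If $\omega=0$, then $p=\lambda g$ and again $B\ge0$.
Hence $q^2\norm z^2\le B$ by~\eqref{qomega}.
Therefore $2T$ times the left-hand side of~\eqref{key1} is at least
\[
2T\ip{g,p}-TB=-2\ip{x,p}+2\lambda\ip{g,x}-\frac\omega T\norm x^2 .
\]
Now~\eqref{key} follows from $-2\ip{x,p}=\norm{x_{k+1}}^2-\norm{x_k}^2-\norm p^2$ and $\ip{g,x}\ge f_k$.
\end{proof}

\begin{proposition}\label{prop:upper}
Consider iteration~\eqref{vm} under Assumption~\ref{ass}, with $a_kI\preceq Q_k\preceq b_kI$ for nested bounds such that $[a_0,b_0]\subseteq[\underline a,\overline b]\subset(L/2,\infty)$.
There is $C$, depending only on $\underline a/L$ and $\overline b/L$, such that
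\[
\norm{x_N-x^*}^2+\frac{N+1}L\bigl(f(x_N)-f^*\bigr)\le C\,\Gamma_N\norm{x_0-x^*}^2\qquad\forall N\ge0 .
\]
\end{proposition}

\begin{proof}
Let $x^*=0$, and let $C$ denote constants that depend only on $\underline a$ and $\overline b$.
By Lemma~\ref{lem:reduce}, together with $\norm{g_k}\le\overline b\norm{p_k}$ and $\norm{g_{k+1}}\le\norm{g_k}+\norm{p_k}$,
\begin{equation}\label{lowerorder}
\norm{p_k}^2+\norm{g_{k+1}}^2\le C(f_k-f_{k+1}).
\end{equation}
Let $C_0\ge1$ be an upper bound for $q_k\omega_k^2/\lambda_k$ that depends only on $\underline a$ and $\overline b$.
Set $T_0:=2C_0$, $T_{k+1}:=T_k+h_k$ and
\[
V_k:=\norm{x_k}^2+2T_kf_k,\qquad E_k:=V_k+T_kq_k\lambda_k\norm{g_k}^2-2q_k\omega_k\ip{g_k,x_k}.
\]
Completing the square in $g_k$ gives $E_k\ge(1-C_0/T_k)V_k$, and so
\begin{equation}\label{VE}
V_k\le(1+2C_0/T_k)E_k\le2E_k .
\end{equation}

Let $\hat E_{k+1}$ be the expression $E_{k+1}$ with the coefficients $T$, $q$, $\lambda$, $\omega$ taken at index $k$.
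For $T=T_k$, the left-hand side of~\eqref{key} equals $\hat E_{k+1}-E_k-2q_k\omega_k\ip{g_{k+1},p_k}$.
By~\eqref{lowerorder},
\begin{equation}\label{frozen}
\hat E_{k+1}\le E_k+\frac{\omega_k}{T_k}\norm{x_k}^2-2\lambda_kf_k+C(f_k-f_{k+1}).
\end{equation}
To update the coefficients, let $v_k:=(\ell_{k+1}-\ell_k)+(u_k-u_{k+1})\ge0$, so that $\sum_kv_k\le2$.
The numbers $q_k\lambda_k$ and $q_k\omega_k$ are Lipschitz functions of $(\ell_k,u_k)\in[1/\overline b,1/\underline a]^2$. Hence
\[
E_{k+1}-\hat E_{k+1}\le2h_kf_{k+1}+C\norm{g_{k+1}}^2+Cv_k\bigl(T_{k+1}\norm{g_{k+1}}^2+\norm{g_{k+1}}\norm{x_{k+1}}\bigr).
\]
The last bracket is at most $CV_k$, because $T_{k+1}\le2T_k$, $\norm{g_{k+1}}^2\le2f_k$ and $\norm{g_{k+1}}\le\norm{x_{k+1}}\le3\norm{x_k}$.
We add~\eqref{frozen} and use $f_{k+1}\le f_k$, $h_k-\lambda_k=\omega_k$, \eqref{lowerorder} and~\eqref{VE}:
\[
\begin{aligned}
E_{k+1}&\le E_k+\Bigl(\frac{\omega_k}{T_k}+Cv_k\Bigr)V_k+C(f_k-f_{k+1})\\
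&\le\Bigl(1+\frac{\omega_k}{T_k}+Cv_k+\frac C{T_k^2}\Bigr)E_k+C(f_k-f_{k+1}).
\end{aligned}
\]
The sums of $v_k$ and of $T_k^{-2}$ are bounded, and $E_0+f_0\le C\norm{x_0}^2$.
Iterating, we get $E_N\le C\norm{x_0}^2\exp(\sum_{k<N}\omega_k/T_k)$.
We conclude by Lemma~\ref{lem:sums}, \eqref{VE} and $T_N\ge(N+1)/C$.
\end{proof}

\subsection{Main Result}
We now show that regularization and inexactness affect only the constant.

\begin{theorem}\label{th:upper}
Let $\{x_k\}$ be generated by Algorithm~\ref{alg} under Assumption~\ref{ass} and Condition~\ref{cond}, with $\norm{x_0-x^*}\le R$.
There is $C$, depending only on $L,a_0,b_0,r,\tau,\smax$ and $R$, such that
\[
f(x_N)-f^*\le C\,\frac{\Gamma_N}{N+1},\qquad\norm{x_N-x^*}^2\le C\,\Gamma_N\qquad\forall N\ge0 .
\]
For constant bounds with ratio $\kappa$, these quantities are $\mathcal O(N^{-\alpha(\kappa)})$ and $\mathcal O(N^{1-\alpha(\kappa)})$.
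\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reduce} with $a=a_0$.
The sequence $t_k:=(f_k/\gamma)^{1/2}$ is non-increasing and $\norm{s_k}\le t_k$.
Thus $\epsilon_k:=\tau t_k+\smax t_k^{r-2}$ is non-increasing, with $\epsilon_0\le C$.
It follows that
\[
\tilde a_k:=\max\{a_0-\tau,\,a_k-\epsilon_k\},\qquad\tilde b_k:=b_k+\epsilon_k
\]
are nested bounds for $\{\tilde Q_k\}$, contained in $[a_0-\tau,b_0+C]$.
Let $\tilde\alpha_k$ and $\tilde\Gamma_N$ be the associated quantities.
Since $x_{k+1}=x_k-\tilde Q_k^{-1}g_k$, Proposition~\ref{prop:upper} gives the assertion with $\tilde\Gamma_N$ in place of $\Gamma_N$.

It remains to compare the two.
We have $\tilde\alpha_k\ge\underline\alpha$ for some $\underline\alpha>0$ depending only on the listed parameters.
The bound just obtained then yields $f_k\le C(k+1)^{-\underline\alpha}$.
As $r>2$, we get $\sum_k\epsilon_k/(k+1)\le C$.
Finally, $|\tilde\alpha_k-\alpha_k|\le C\epsilon_k$, so that $\tilde\Gamma_N\le C\,\Gamma_N$.
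\end{proof}

\section{Worst-Case Examples with Diagonal Matrices}\label{sec:lower}
The examples are built backwards in time, with coordinates indexed by a finite probability space.
At each stage, a coordinate either moves towards zero with the short stepsize or moves away from zero with the long one.
The probabilities are chosen so that the gradients form a martingale, and this is what makes them gradients of a convex function.

\subsection{The Construction}
For $\rho>1$, let
\[
I(\rho):=\Bigl[-\frac{\rho-1}{2\rho},\ \frac{\rho-1}2\Bigr],
\]
an interval that grows with $\rho$. The first lemma describes one stage for one coordinate.

\begin{lemma}\label{lem:stage}
Let $T>0$ and $0<\ell<u$. Set $\rho:=\sqrt{u/\ell}$ and $T':=T+(\ell+u)/2$.
There are numbers $c^-<0<c^+$ and
\begin{equation}\label{mu}
\mu\ge1+\bigl(1-\alpha(\rho^2)\bigr)\frac{T'-T}{T'}
\end{equation}
with the following properties:
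\begin{enumerate}[label=(\roman*)]
\item $I(\rho)\subset(T'c^-,T'c^+)$;
\item for $(A,c)=(\ell,c^+)$ and for $(A,c)=(u,c^-)$, the number $\xi:=1+Ac$ satisfies
\[
\xi>0,\qquad\frac{Tc}\xi\in I(\rho),\qquad\mu(\xi^2+2Tc\,\xi)=1+2T'c .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda:=\sqrt{\ell u}$ and $\chi:=(\rho+1/\rho)/2=1/\alpha(\rho^2)$, so that $T'=T+\lambda\chi$.
Let $t$ be the positive root of $Tt^2+\lambda t=T'$ and put $\mu:=t^2$. Then $1<t<\chi<\rho$ and
\[
T(t^2-1)=\lambda(\chi-t),\qquad T'(t^2-1)=\lambda t(\chi t-1).
\]
The second identity gives $T'(\mu-1)\ge\lambda(\chi-1)$, which is~\eqref{mu}.

Write $A=\lambda\beta$ with $\beta\in\{1/\rho,\rho\}$, and note that $2\chi=\beta+1/\beta$ in both cases. Define
\[
c:=\frac{t^2-1}{\lambda t(1-\beta t)},
\]
which is $c^+>0$ for $\beta=1/\rho$ and $c^-<0$ for $\beta=\rho$. Substitution gives
\begin{equation}\label{ratios}
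\xi=\frac{t-\beta}{t(1-\beta t)}>0,\qquad T'c=\frac{\chi t-1}{1-\beta t},\qquad\frac{Tc}\xi=\frac{\chi-t}{t-\beta}.
\end{equation}
Regard the last two fractions as functions of $t\in[1,\chi]$, where they have no pole.
At $t=1$ both equal $(1-\beta)/(2\beta)$, which is the right endpoint of $I(\rho)$ for $\beta=1/\rho$ and the left one for $\beta=\rho$.
The derivative of the former has the sign of $\chi-\beta$, so it moves strictly away from $I(\rho)$. This proves (i).
The latter is monotone and vanishes at $t=\chi$, so it stays in $I(\rho)$.
Finally, by~\eqref{ratios} and $2\chi=\beta+1/\beta$,
\[
\mu\xi^2\Bigl(1+\frac{2Tc}\xi\Bigr)=\frac{(t-\beta)(1/\beta-t)}{(1-\beta t)^2}=\frac{t/\beta-1}{1-\beta t}=1+2T'c .\qedhere
\]
\end{proof}

For $w>0$, let $\phi_w$ be the Huber function, equal to $t^2/2$ for $|t|\le w$ and to $w|t|-w^2/2$ otherwise.
If $e_0,\ldots,e_n$ are orthonormal and $w_0,\ldots,w_n>0$, then
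\begin{equation}\label{huber}
f(x):=\sum_{i=0}^n\phi_{w_i}(\ip{e_i,x})
\end{equation}
satisfies Assumption~\ref{ass} with $L=1$ and $f^*=0$.
Its minimizers are the vectors orthogonal to all the $e_i$.

For later use, we let a stage consist of a block of several iterations.

\begin{proposition}\label{prop:build}
Let $0=k_0<k_1<\cdots<k_n$ be integers, with $n\ge1$, and let $K_j:=\{k_j,\ldots,k_{j+1}-1\}$.
Let $0<\ell_k\le u_k$ for $k<k_n$ be any numbers such that
\[
\rho_0\ge\cdots\ge\rho_{n-1}>1,\qquad\text{where}\quad\rho_j:=\Bigl(\sum\nolimits_{k\in K_j}u_k\Big/\sum\nolimits_{k\in K_j}\ell_k\Bigr)^{1/2}.
\]
Set $T_k:=1+\sum_{i<k}(\ell_i+u_i)/2$ and
\[
\Pi:=\prod_{j=0}^{n-1}\biggl(1+\bigl(1-\alpha(\rho_j^2)\bigr)\frac{T_{k_{j+1}}-T_{k_j}}{T_{k_{j+1}}}\biggr),
\]
and let $0<w\le\min\{1,\rho_{n-1}-1\}/(2T_{k_n})$.
Then there are a function~\eqref{huber} on $\R^{2^n}$ with $w_n=w$, a point $x_0$ and diagonal matrices $A_k$ such that:
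\begin{enumerate}[label=(\roman*)]
\item the diagonal entries of $A_k$ are $\ell_k$ and $u_k$, in positions that depend only on the block containing $k$;
\item the iterates $x_{k+1}=x_k-A_k\nabla f(x_k)$ satisfy $\norm{x_0}^2\le2\rho_0^2/\Pi$ and $\ip{e_n,x_{k_n}}=1+w$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $j<n$, apply Lemma~\ref{lem:stage} to $T_{k_j}$ and to the sums of $\ell_k$ and $u_k$ over $K_j$.
This gives $c_j^\pm$ and $\mu_j$, with $T'=T_{k_{j+1}}$ and $\prod_j\mu_j\ge\Pi$.

\smallskip\noindent\textit{Step 1: the martingale.}
We define random signs $\varsigma_{n-1},\ldots,\varsigma_0\in\{+,-\}$, in this order, together with random variables $X_j>0$ and $G_j$ that depend only on $\varsigma_j,\ldots,\varsigma_{n-1}$.
Start from the constants $X_n:=1$ and $G_n:=w$.
Suppose that
\begin{equation}\label{invariant}
T_{k_{j+1}}G_{j+1}/X_{j+1}\in I(\rho_j),
\end{equation}
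which is true for $j=n-1$.
By Lemma~\ref{lem:stage}(i), $G_{j+1}/X_{j+1}\in(c_j^-,c_j^+)$.
We can thus give both values of $\varsigma_j$ positive conditional probabilities, given the signs already defined, in such a way that
\[
G_j:=c_j^{\varsigma_j}X_{j+1}
\]
has conditional mean $G_{j+1}$.
For $k\in K_j$, let $A_k:=\ell_k$ if $\varsigma_j=+$ and $A_k:=u_k$ otherwise. Set
\[
X_j:=X_{j+1}+\sum_{k\in K_j}A_kG_j .
\]
By Lemma~\ref{lem:stage}(ii), $X_j>0$ and $T_{k_j}G_j/X_j\in I(\rho_j)$.
Since $I(\rho_j)\subseteq I(\rho_{j-1})$ for $j\ge1$, property~\eqref{invariant} passes to the next stage.

Let $\Hs$ be the space of all real functions of the signs, with $\ip{X,Y}:=\mathbb E[XY]$.
The normalized indicators of the $2^n$ outcomes form an orthonormal basis.
In this basis, multiplication by $A_k$ is a diagonal matrix satisfying (i).
Let $P_j$ be the conditional expectation given $\varsigma_j,\ldots,\varsigma_{n-1}$, so that $P_0=I$ and $P_n=\mathbb E$.
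It is an orthogonal projection, it commutes with $A_k$ for $k\in K_j$, and $P_{j+1}G_j=G_{j+1}$.

The martingale differences $D_j:=G_j-G_{j+1}$ for $j<n$, and $D_n:=G_n$, are non-zero and mutually orthogonal.
We define $f$ by~\eqref{huber} with $w_j:=\norm{D_j}$ and $e_j:=D_j/w_j$. Then $e_n$ is the constant $1$ and
\begin{equation}\label{basis}
G_j=\sum_{i\ge j}w_ie_i,\qquad P_je_i=e_i\ \text{ for }i\ge j,\qquad P_je_i=0\ \text{ for }i<j .
\end{equation}

\smallskip\noindent\textit{Step 2: the starting point.}
The martingale property gives $\ip{G_j,X_{j+1}}=\ip{G_{j+1},X_{j+1}}$.
Multiplying the identity in Lemma~\ref{lem:stage}(ii) by $X_{j+1}^2$ and taking expectations, we get
\[
\mu_j\bigl(\norm{X_j}^2+2T_{k_j}\ip{G_j,X_j}\bigr)=\norm{X_{j+1}}^2+2T_{k_{j+1}}\ip{G_{j+1},X_{j+1}} .
\]
Moreover, $\ip{G_j,X_j}\ge\ip{G_j,X_{j+1}}=\ip{G_{j+1},X_{j+1}}$, so $\ip{G_0,X_0}\ge w>0$.
Therefore $\Pi\norm{X_0}^2\le1+2T_{k_n}w\le2$.
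We set $x_0:=X_0+G_0$.
Since $T_0=1$, we have $G_0/X_0\in I(\rho_0)$, and hence $\norm{x_0}^2\le\rho_0^2\norm{X_0}^2\le2\rho_0^2/\Pi$.

\smallskip\noindent\textit{Step 3: a sign property.}
For $k\in K_j$, let $Y_k:=X_{j+1}+\sum_{i=k}^{k_{j+1}-1}A_iG_j$, and let $Y_{k_n}:=X_n$.
Then $Y_{k_j}=X_j$, and $Y_{k+1}=Y_k-A_kG_j$ for $k\in K_j$.
The ratio $Y_k/X_{j+1}$ is a constant in $[1,\infty)$ when $\varsigma_j=+$.
It is a constant in $(0,1]$ when $\varsigma_j=-$, because there it is at least $X_j/X_{j+1}>0$.
The affine function that takes these two values at $c_j^+$ and $c_j^-$, respectively, has non-negative slope and is positive at $0$.
Thus $Y_k$ is a non-negative linear combination of $X_{j+1}$ and $G_j$.
By~\eqref{basis} and backward induction from $X_n=e_n$,
\begin{equation}\label{sign}
\ip{e_i,Y_k}\ge0\qquad\text{for all $i$ and $k$}.
\end{equation}

\smallskip\noindent\textit{Step 4: the iterates.}
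We claim that $P_jx_k=Y_k+G_j$ for $k\in K_j$.
This is true for $k=0$. Suppose it holds for some $k\in K_j$.
For $i\ge j$, \eqref{basis} and~\eqref{sign} give $\ip{e_i,x_k}=\ip{e_i,Y_k}+w_i\ge w_i$, so that $\phi_{w_i}'(\ip{e_i,x_k})=w_i$.
The terms of $\nabla f(x_k)$ with $i<j$ are annihilated by $P_j$.
Hence $P_j\nabla f(x_k)=G_j$ and
\[
P_jx_{k+1}=P_jx_k-A_kP_j\nabla f(x_k)=Y_{k+1}+G_j .
\]
If $k+1=k_{j+1}$, we apply $P_{j+1}$ and obtain $P_{j+1}x_{k+1}=X_{j+1}+G_{j+1}$.
This proves the claim, and at the end of the last block it gives $P_nx_{k_n}=1+w$.
\end{proof}

\subsection{Sharpness of the Rate}
Both estimates of Theorem~\ref{th:upper} are attained at the same time.

\begin{theorem}\label{th:lower}
Let nested bounds and $L,R>0$ be given.
There is $c>0$, depending only on $a_0/L$ and $b_0/L$, with the following property.
For every $N\ge1$ there are a function $f$ on a space of dimension at most $2^N$, satisfying Assumption~\ref{ass} with $x^*=0$, a point $x_0$ with $\norm{x_0}=R$, and diagonal matrices $Q_k$ with diagonal entries in $\{a_k,b_k\}$, for which iteration~\eqref{vm} gives
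\[
f(x_N)-f^*\ge c\,LR^2\frac{\Gamma_N}{N+1},\qquad\operatorname{dist}(x_N,\operatorname{Argmin}f)^2\ge c\,R^2\,\Gamma_N .
\]
\end{theorem}

\begin{proof}
Use the notation~\eqref{means}, with $T_0=1$ and $T_{k+1}=T_k+h_k$. Let $\rho_k:=\sqrt{\kappa_k}$ and $w:=1/(2T_N)$.
Let $n$ be the largest index in $\{1,\ldots,N\}$ such that $T_n/T_N\le\rho_{n-1}-1$, or $n:=0$ if there is none.
For $n\le k<N$ we have $\rho_k-1<T_{k+1}/T_N\le C(k+1)/N$. By~\eqref{oneminus},
\[
\ln\frac{\Gamma_N}{\Gamma_n}\le C\sum_{k<N}\frac{k+1}{N^2}\le C .
\]

If $n\ge1$, apply Proposition~\ref{prop:build} with $k_j=j$, and set $Q_k:=A_k^{-1}$ for $k<n$.
Here $\Pi=\prod_{k<n}(1+\omega_k/T_{k+1})\ge\Gamma_n/C$ by Lemma~\ref{lem:sums}.
If $n=0$, take $f=\phi_w$ on $\R$, with $e_0=1$ and $x_0=1+w$.
In both cases,
\[
\norm{x_0}^2\le C/\Gamma_N,\qquad\ip{e_n,x_n}=1+w .
\]
For $k\ge n$, take $Q_k:=b_kI$.
Each of these steps decreases $\ip{e_n,x_k}$ by at most $\ell_kw$, and $w\sum_{k<N}\ell_k\le1/2$.
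Hence $\ip{e_n,x_N}\ge1/2+w$, which gives
\[
f(x_N)\ge\frac w2=\frac1{4T_N}\ge\frac1{C(N+1)},\qquad\operatorname{dist}(x_N,\operatorname{Argmin}f)\ge\frac12 .
\]
Finally, replace $f$ by $t^2f(\cdot/t)$ and $x_0$ by $tx_0$, where $t:=R/\norm{x_0}$.
This preserves $L$ and multiplies all iterates by $t$.
\end{proof}

Proposition~\ref{prop:upper} and Theorem~\ref{th:lower} together prove~\eqref{law}.
If the matrices need not be diagonal, a very small dimension is enough.

\begin{proposition}\label{prop:dim}
For constant bounds $a<b$ and $N\ge3$, the two inequalities of Theorem~\ref{th:lower} are attained in dimension $\mathcal O(\ln^2N)$ by matrices with $aI\preceq Q_k\preceq bI$.
\end{proposition}

\begin{proof}
Let $\kappa=b/a$. Apply Proposition~\ref{prop:build} with $\ell_k=1/b$, $u_k=1/a$, the largest admissible $w$, and
\[
k_{j+1}:=\min\{N,\ k_j+1+\lfloor k_j/\ln N\rfloor\}
\]
until $k_n=N$. Then $n=\mathcal O(\ln^2N)$.
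The numbers $\theta_j:=T_{k_{j+1}}/T_{k_j}-1$ satisfy $\theta_j\le C/(k_j+1)+1/\ln N$, so $\sum_j\theta_j^2\le C$. Hence
\[
\ln\Pi\ge\sum_{j<n}\bigl((1-\alpha(\kappa))\ln(1+\theta_j)-2\theta_j^2\bigr)\ge(1-\alpha(\kappa))\ln T_N-C .
\]
Moreover, $f(x_N)\ge w\ge1/(CN)$ and $\operatorname{dist}(x_N,\operatorname{Argmin}f)\ge1$.

Let $P$ be the orthogonal projection onto the span of $e_0,\ldots,e_n$.
Since $f=f\circ P$, the points $Px_k$ follow~\eqref{vm} in this span with $Q_k^{-1}=PA_kP$, whose eigenvalues there lie in $[1/b,1/a]$.
The two lower bounds are unchanged and $\norm{Px_0}\le\norm{x_0}$. It remains to rescale as above.
\end{proof}

Our results also give the exact rate of the gradient method with relative errors.

\begin{corollary}
Let $0\le\delta<1$ and $0<h(1+\delta)<2/L$. Consider $x_{k+1}=x_k-h\tilde g_k$, where $\norm{\tilde g_k-g_k}\le\delta\norm{g_k}$.
Over all dimensions, all $f$ satisfying Assumption~\ref{ass}, all $\norm{x_0-x^*}\le R$ and all such errors, the worst value of $f(x_N)-f^*$ has the exact order $LR^2N^{-\sqrt{1-\delta^2}}$, with constants depending on $\delta$ and $hL$.
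This order is attained when each partial derivative is multiplied by $1-\delta$ or $1+\delta$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:ball}(ii), the iteration has the form~\eqref{vm} with $h(1-\delta)I\preceq Q_k^{-1}\preceq h(1+\delta)I$.
Conversely, each such matrix gives an admissible error.
For $\kappa=(1+\delta)/(1-\delta)$ we have $\alpha(\kappa)=\sqrt{1-\delta^2}$.
Now apply Proposition~\ref{prop:upper} and Theorem~\ref{th:lower}.
\end{proof}

\section{Conditions for Full Convergence}\label{sec:full}
We turn to the convergence of the whole sequence $\{x_k\}$.

\subsection{A Sufficient Condition}
The matrices need not satisfy~\eqref{summable}.
It is enough that they approach, very slowly, a sequence that does.

\begin{theorem}\label{th:suff}
Let $\{x_k\}$ be generated by Algorithm~\ref{alg} under Assumption~\ref{ass}, with $Q_k\succeq aI$ and $a>L/2+\tau$.
Suppose that there are self-adjoint $W_k\succeq a'I$, with $a'>0$, and summable $\psi_k\ge0$ such that
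\[
W_{k+1}\preceq(1+\psi_k)W_k,\qquad\sum_{k=0}^\infty\frac{\norm{Q_k-W_k}^2}{k+1}<\infty .
\]
Then $\{x_k\}$ converges weakly to a minimizer of $f$, and $f(x_k)-f^*=o(1/k)$.
\end{theorem}

\begin{proof}
The positive operators $W_k/\prod_{i<k}(1+\psi_i)$ are non-increasing.
Hence $\norm{W_k}\le b'$ for some $b'$, and $W_k$ converges pointwise to some $W\succeq a'I$.

By Lemma~\ref{lem:reduce}, $\sum_k\norm{s_k}^2<\infty$.
By H\"older's inequality, $\sum_k\norm{s_k}^\theta/(k+1)<\infty$ for every $\theta>0$.
Thus $\delta_k:=\norm{\tilde Q_k-W_k}$ satisfies $\sum_k\delta_k^2/(k+1)<\infty$.
Let $y$ be any minimizer and write $\norm v_{W_k}^2:=\ip{v,W_kv}$.
Since $\norm{W_ks_k+g_k}\le\delta_k\norm{s_k}$, convexity gives
\[
\norm{x_{k+1}-y}_{W_k}^2\le\norm{x_k-y}_{W_k}^2-2f_k+2\delta_k\norm{s_k}\norm{x_k-y}+b'\norm{s_k}^2 .
\]
By Young's inequality and Lemma~\ref{lem:reduce},
\[
2\delta_k\norm{s_k}\norm{x_k-y}\le(k+1)(f_k-f_{k+1})+\frac{\delta_k^2}{\gamma(k+1)}\norm{x_k-y}^2 .
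\]
Therefore $U_k:=\norm{x_k-y}_{W_k}^2+kf_k$ satisfies
\[
U_{k+1}+f_k\le(1+\psi_k)\Bigl(1+\frac{\delta_k^2}{a'\gamma(k+1)}\Bigr)U_k+(1+\psi_k)b'\norm{s_k}^2 .
\]
All the perturbations are summable, so $\{U_k\}$ converges and $\sum_kf_k<\infty$.
As $\{f_k\}$ is non-increasing, $kf_k\to0$.
Thus $\norm{x_k-y}_{W_k}$ converges for every minimizer $y$.

In particular, $\{x_k\}$ is bounded, and its weak cluster points are minimizers.
If $y$ and $y'$ are two of them, subtracting the squared distances shows that $\ip{x_k,W_k(y-y')}$ converges.
Its limit equals both $\ip{y,W(y-y')}$ and $\ip{y',W(y-y')}$, so $y=y'$.
\end{proof}

\subsection{Necessity}
We join finite-dimensional examples as follows.
For $i\ge1$, let $f^i$ satisfy Assumption~\ref{ass} with a common $L$, minimizer $0$ and minimum $0$.
Let $\{x_k^i\}$ be a run of~\eqref{vm} on $f^i$ with $\norm{x_0^i}=2^{-i}$ and diagonal matrices whose entries lie in a common interval $[a,b]$.
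On the Hilbert direct sum, which we identify with $\ell^2$, the function
\begin{equation}\label{directsum}
f(x):=\sum_{i\ge1}f^i(x^i)
\end{equation}
is convex and satisfies $0\le f(x)\le L\norm x^2/2$.
Its gradient $(\nabla f^i(x^i))_i$ is $L$-Lipschitz.
The sequence $x_k:=(x_k^i)_i$ is a run of~\eqref{vm} on $f$ with diagonal matrices, and $\norm{x_k}\ge\norm{x_k^i}$ and $f(x_k)\ge f^i(x_k^i)$ for all $i$.

\begin{theorem}\label{th:iff}
Fix $L$, $r$, $\tau$, $\smax$ and nested bounds with $a_0>L/2+\tau$.
Consider all runs of Algorithm~\ref{alg}, in all real Hilbert spaces, with $f$ satisfying Assumption~\ref{ass} and $a_kI\preceq Q_k\preceq b_kI$.
The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{k\ge0}(\kappa_k-1)^2/(k+1)<\infty$;
\item every run converges weakly to a minimizer;
\item every run is bounded;
\item every run satisfies $f(x_k)-f^*=\mathcal O(1/k)$.
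\end{enumerate}
If (i) fails, a single run of~\eqref{vm} in $\ell^2$ with diagonal matrices violates (ii), (iii) and (iv).
\end{theorem}

\begin{proof}
If (i) holds, apply Theorem~\ref{th:suff} with $W_k=b_kI$, noting that $\norm{Q_k-W_k}\le b_0(\kappa_k-1)$.
This gives (ii), (iii) and (iv).
If (i) fails, then $\Gamma_N\to\infty$ by~\eqref{oneminus}.
Applying Theorem~\ref{th:lower} with $R=2^{-i}$ and a large enough $N_i\ge i$, we obtain runs with $\norm{x^i_{N_i}}\ge i$ and $N_if^i(x^i_{N_i})\ge i$.
Their sum~\eqref{directsum} is the required run.
\end{proof}

Our last result concerns~\eqref{summable} itself.
In Hilbert space, no weaker bound of the same form suffices, even if the matrices are almost equal to a fixed multiple of the identity.

\begin{theorem}\label{th:psi}
Let $L>0$, $0<a<b$, and $\psi_k\ge0$ with $\sum_k\psi_k=\infty$.
There are a function $f$ on $\ell^2$ satisfying Assumption~\ref{ass}, a point $x_0$ and diagonal matrices with
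\[
aI\preceq Q_k\preceq bI,\qquad Q_{k+1}\preceq(1+\psi_k)Q_k\qquad\forall k\ge0,
\]
such that the sequence generated by~\eqref{vm} is unbounded.
\end{theorem}

\begin{proof}
Fix $\kappa'\in(1,b/a)$. We define consecutive blocks $K_0,K_1,\ldots$, each made of two parts.

In the first part, $\ell_k=u_k=1/\nu_k$, where $\nu_k$ starts at $a$ and follows $\nu_{k+1}=\min\{b,(1+\psi_k)\nu_k\}$.
This part ends with the first index at which $\nu_k=b$, which exists because $\sum_k\psi_k=\infty$.

The second part consists of $p$ iterations with $\ell_k=1/b$ and $u_k=u\in[1/b,1/a]$.
Choose $p$ so large that $T_{k_{j+1}}\ge2T_{k_j}$ for every such $u$, and that $\rho_j^2>\kappa'$ for $u=1/a$.
Since $\rho_j=1$ for $u=1/b$, we can choose $u$ with $\rho_j^2=\kappa'$.

Apply Proposition~\ref{prop:build} to the first $n$ blocks.
Set $Q_k:=A_k^{-1}$ for $k<k_n$ and $Q_k:=aI$ afterwards.
Within the first part of a block, $Q_{k+1}\preceq(1+\psi_k)Q_k$ by construction.
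At all other transitions $Q_{k+1}\preceq Q_k$, by item (i) of that proposition.
Moreover, $\norm{x_{k_n}}\ge1$ and $\norm{x_0}^2\le2\kappa'/\Pi$, where $\Pi\ge(1+(1-\alpha(\kappa'))/2)^n$.
So $\norm{x_{k_n}}/\norm{x_0}$ can be made arbitrarily large.
After rescaling as in the proof of Theorem~\ref{th:lower}, we get runs with $\norm{x_0^i}=2^{-i}$ and $\sup_k\norm{x_k^i}\ge i$, and we conclude with~\eqref{directsum}.
\end{proof}

\section{Conclusions}\label{sec:concl}
For smooth convex problems, we have determined the dimension-free worst-case order of variable metric and first-order regularized methods whose matrices obey nested spectral bounds with $a_0>L/2+\tau$.
For a fixed condition number $\kappa$, the exponent is the Kantorovich ratio $2\sqrt\kappa/(1+\kappa)$, and diagonal scaling is no safer than general scaling.
In Hilbert space, the $\mathcal O(1/k)$ rate and weak convergence are guaranteed under one and the same condition, $\sum_k(\kappa_k-1)^2/(k+1)<\infty$.

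Compared with~\cite{cristofari}, we assume convexity and a Lipschitz gradient throughout, whereas the convergence theorem there covers continuously differentiable pseudoconvex functions.
Within our class, Theorem~\ref{th:suff} allows many more sequences of matrices and any $r>2$.
Theorems~\ref{th:lower} and~\ref{th:psi} show that fixed spectral bounds alone cannot preserve either the dimension-free rate or the convergence in Hilbert space.

Two limits of the negative results should be kept in mind.
The dimension of the examples grows with $N$, although only as $\ln^2N$ in Proposition~\ref{prop:dim}, so they say nothing about the limit $N\to\infty$ in a fixed dimension.
Also, they concern the worst admissible matrices, and we do not claim that a particular update rule, such as a safeguarded BFGS formula, generates them.

\end{document}
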